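# The Exact Sample-Size Price of Unknown Sparsity for Gaussian Means, with Applications to High-Dimensional Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many extra observations a test of a high-dimensional Gaussian mean needs because the sparsity of the mean is unknown. The benchmark is an oracle who knows the magnitudes of all standardized effects, but not their positions or signs, and power is averaged over positions and signs. When the standardized precision matrix has bounded operator norm and convergent entrywise power sums, we find the smallest factor in sample size with which one test matches the oracle at every mean vector as the dimension $p$ grows. This factor does not depend on the level. It is largest for independent coordinates, where it equals a constant $\kappa_*\in(1.150,1.153]$, and it is attained by sum-type statistics. In whitened coordinates, Fisher's combination of a quadratic form and the maximum needs the factor $(3/2-\sqrt2+o(1))\log p/\log\log p$. For an unknown covariance with bounded eigenvalues and a consistently estimable inverse, we give one-sample and two-sample tests that control the size in finite samples and achieve every factor above $\kappa_*$.

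**MR Subject Classification** 62F03, 62F05, 62H15

## 1 Introduction

A test for a high-dimensional mean has to be chosen before one knows whether the signal is spread out or concentrated. In this paper we compute the cost of that ignorance for Gaussian data and identify the tests that pay the least.

The usual remedy is to combine a sum-type and a max-type test. Chen, Liang and Feng [5] proved that a quadratic form of independent variables is asymptotically independent of their maximum. They used this to calibrate Fisher's combination, which performed well on both sparse and dense means in their simulations. Related procedures appear in [7, 9, 12, 23], and [8] describes recent developments. The independence theorems justify the size of such tests. They do not say how much power is lost relative to knowing the sparsity, or how much has to be lost.

The closest optimality results concern detection boundaries. Ingster [14] and Donoho and Jin [6] found the boundary for sparse means, and higher criticism attains it adaptively. Extensions cover correlated noise [2, 11] and general effect distributions [4, 20]. Ingster [15] studied adaptive minimax detection; see also [16]. In another direction, Pinelis [22] computed Pitman efficiencies among tests based on power means. Kock and Preinerstorfer [19] constructed a test that is consistent whenever some $\ell_q$-norm test is.

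We ask for more than consistency. Given $t$ times as many observations, a single test should have at least the power of the oracle at every mean vector, including those where the oracle's power stays between the level and one. To our knowledge, the smallest such $t$ has not been determined before, even for the identity covariance.

Our contributions are as follows. All concern Gaussian data, $p\to\infty$, and power averaged over the positions and signs of the effects.

1. When the standardized precision matrix has bounded operator norm and convergent entrywise power sums, the smallest factor is the value of an explicit extremal problem. Every test attaining it is equivalent under the null to one sum-type test (Theorem 2.2).
2. Within this class, dependence never raises the price. The largest value is $\kappa_*\in(1.150,1.153]$ (Theorem 2.3). For independent coordinates, a closed-form statistic achieves $1.175$ (Corollary 2.4).
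3. For Fisher's combination in whitened coordinates, the factor diverges. We find its rate and leading constant (Theorem 3.1).
4. With an unknown covariance of bounded eigenvalues, every factor above $\kappa_*$ can be achieved with finite-sample size control. The precision matrix must be estimable in operator norm, but no rate is needed (Theorems 3.2 and 3.3).

Section 2 states the general results and Section 3 applies them to mean tests. Section 4 evaluates the constant. The remaining proofs are in the Appendix.

## 2 The Price of Adaptation

We observe
$$y\sim P_\theta=N(R\theta,R),\qquad \theta\in\mathbb R^p, \tag{2.1}$$
and test $\theta=0$ at a fixed level $\alpha\in(0,1)$. Here $R=(r_{il})$ is a known positive definite matrix with unit diagonal. In Section 3, $R$ is the standardized precision matrix, and multiplying the sample size by $t$ replaces $\theta$ by $\sqrt t\,\theta$. We write $z_\alpha=\Phi^{-1}(1-\alpha)$ and use $\|\cdot\|$ for the Euclidean and operator norms.

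**(A)** $\|R\|\le C_0$, and $\lambda_{j,p}:=p^{-1}\sum_{i,l}r_{il}^{2j}\to\lambda_j$ for each $j\ge1$.

Since $\sum_l r_{il}^2\le C_0$, we have $1\le\lambda_{j,p}\le C_0$. The limits therefore always exist along a subsequence. For $R=I$ we have $\lambda=\mathbf 1=(1,1,\dots)$.

Throughout, $\vartheta$ denotes the vector obtained from $\theta$ by a uniform random permutation and independent fair signs. Let $\bar P_\theta=\mathbb E P_\vartheta$, with expectation $\bar E_\theta$.

**Definition 2.1.** The *oracle power* is
$$\beta^*(\theta)=\max\{\bar E_\theta\phi:\ 0\le\phi\le1,\ E_0\phi\le\alpha\}.$$
A sequence of tests $\phi_p$ is *$t$-adaptive* if $\limsup E_0\phi_p\le\alpha$ and
$$\liminf_{p\to\infty}\ \inf_{\theta\in\mathbb R^p}\big\{\bar E_{\sqrt t\theta}\,\phi_p-\beta^*(\theta)\big\}\ge0 .$$

The oracle may use a different test for each list of magnitudes. When $R=I$, $\beta^*$ bounds the power of every level-$\alpha$ test invariant under permutations and sign changes. The tests constructed in this section are invariant, so for $R=I$ their guarantees hold at each fixed $\theta$, without averaging.

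Let $Z\sim N(0,1)$, and let $\mathcal H$ be the space of even functions with $Ef(Z)=0$ and $\|f\|_2^2=Ef(Z)^2<\infty$. Expand $f=\sum_{j\ge1}f_je_j$ in the normalized Hermite polynomials $e_j=H_{2j}/\sqrt{(2j)!}$. Put
$$\langle f,g\rangle_\lambda=\sum_{j\ge1}\lambda_jf_jg_j,\qquad T_f(y)=p^{-1/2}\sum_{i=1}^pf(y_i).$$
The centred likelihood ratio for one effect of size $v$ and random sign is
$$k_v(x)=e^{-v^2/2}\cosh(vx)-1=\sum_{j\ge1}\frac{v^{2j}}{\sqrt{(2j)!}}\,e_j(x),\qquad \|k_v\|_2=\sqrt2\sinh(v^2/2).$$
This function and its norm are central in Ingster's theory [14, 16].

Call $g\in\mathcal H$ *$t$-feasible* if
$$\|g\|_\lambda\le1\qquad\text{and}\qquad\langle g,k_{\sqrt t v}\rangle_\lambda\ge\|k_v\|_\lambda\quad\text{for all }v>0. \tag{2.2}$$
Let $\kappa(\lambda)$ be the smallest $t$ for which such a $g$ exists. Lemma 5.7 shows that the minimum is attained, by a unique function $g_\lambda$.

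**Theorem 2.2.** *Assume (A).*

1. *A $t$-adaptive sequence of tests exists if and only if $t\ge\kappa(\lambda)$.*
2. *For $t>\kappa(\lambda)$ there is a convex $g\in\mathcal H$, not depending on $p$ or $\alpha$, such that $1\{T_g>\|g\|_\lambda z_\alpha\}$ is $t$-adaptive.*
3. *If $\phi_p$ is $\kappa(\lambda)$-adaptive, then $E_0|\phi_p-1\{T_{g_\lambda}>z_\alpha\}|\to0$.*

**Theorem 2.3.** *Let $\kappa_*=\kappa(\mathbf 1)$. Then $1.150<\kappa_*\le1.153$, and $1<\kappa(\lambda)\le\kappa_*$ whenever (A) holds.*

The function in part 2 of Theorem 2.2 comes from a finite quadratic program. For $s>1$ let
$$h_s(x)=\sqrt{\frac{s}{1+s}}\,\exp\Big(\frac{x^2}{2+2s}\Big)-1,\qquad\text{so that}\quad Eh_s(Z+v)=e^{v^2/(2s)}-1 .$$
Given $t_0>1$, $\epsilon>0$ and a finite set $V\subset(0,\infty)$, put
$$g=\epsilon h_{\sqrt{t_0}}+\sum_{v\in V}a_vk_{\sqrt{t_0}v},\qquad a=\arg\max_{a\ge0}\Big\{2\sum_va_v\|k_v\|_\lambda-\Big\|\sum_va_vk_{\sqrt{t_0}v}\Big\|_\lambda^2\Big\}. \tag{2.3}$$
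For independent coordinates a closed form is nearly as good.

**Corollary 2.4.** *Assume (A) with $\lambda=\mathbf 1$. Let $s=1.174$ and $g(x)=h_s(x)+(x^2-1)/(2s)$. Then $1\{T_g>\|g\|_2z_\alpha\}$ is $1.175$-adaptive.*

**Remark 2.5.** Problem (2.2) is related to Gastwirth's maximin efficiency robust tests [10]. There, extra observations multiply the signal by a scalar. Here they multiply its $j$th Hermite coefficient by $t^j$. This is why a bounded factor suffices, although the normalized $k_v$ include infinitely many nearly orthogonal directions.

**Remark 2.6.** Definition 2.1 compares whole power functions, and the lower bound uses alternatives with oracle power close to $\alpha$. If only one target power is prescribed, the upper bounds still apply, but we do not claim that they are sharp.

## 3 High-Dimensional Tests

### 3.1 One-sample problem

**(C1)** $X_1,\dots,X_n$ are independent $N(\mu,\Sigma)$, with $\Sigma$ positive definite.

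We test $\mu=0$. Let $\Omega=\Sigma^{-1}$ and $D=\operatorname{diag}\Omega$. There are two natural coordinate systems for sparsity, and both lead to (2.1):
$$y=\sqrt n\,\Omega^{1/2}\bar X,\qquad\theta=\sqrt n\,\Omega^{1/2}\mu,\qquad R=I; \tag{3.1}$$
$$y=\sqrt n\,D^{-1/2}\Omega\bar X,\qquad\theta=\sqrt n\,D^{1/2}\mu,\qquad R=D^{-1/2}\Omega D^{-1/2}. \tag{3.2}$$
The alternatives in [5] are sparse in the coordinates (3.1), and those of Cai, Liu and Xia [3] in the coordinates (3.2). In (3.2) we have $\|R\|\le\max_i\Sigma_{ii}/\lambda_{\min}(\Sigma)$. Thus (A) allows strong common factors in $\Sigma$.

We first consider the test of [5], with known $\Sigma$, in the coordinates (3.1). Let $A$ be symmetric, with bounded absolute row sums and with eigenvalues in a fixed compact subset of $(0,\infty)$. Put
$$Q=\frac{y^\top Ay-\operatorname{tr}A}{\sqrt{2\operatorname{tr}A^2}},\qquad U=\max_iy_i^2-2\log p+\log\log p,\qquad F_0(x)=\exp(-\pi^{-1/2}e^{-x/2}).$$
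Fisher's combination rejects when $-2\log(1-\Phi(Q))-2\log(1-F_0(U))$ exceeds the upper $\alpha$-quantile of $\chi^2_4$. By the main theorem of [5], under the null $(Q,U)$ converges in law to independent variables with distribution functions $\Phi$ and $F_0$. Hence the size tends to $\alpha$. We now let the factor in Definition 2.1 depend on $p$.

**Theorem 3.1.** *Let $R=I$ and $t_p=\gamma\log p/\log\log p$.*

1. *If $\gamma>3/2-\sqrt2$, Fisher's combination is $t_p$-adaptive.*
2. *If $0<\gamma<3/2-\sqrt2$, there are $\theta_p$ with $\beta^*(\theta_p)\to1$ such that its power at $\sqrt{t_p}\,\theta_p$ tends to $\alpha$.*

That no bounded factor suffices is implicit in the boundaries of [2, 6]. The theorem gives the exact rate, which is very slow.

We next drop the assumption that $\Sigma$ is known, and work in the coordinates (3.2). An orthogonal transformation of the sample gives independent vectors $x_0=\sqrt n\bar X$ and $x_1,\dots,x_{n-1}\sim N(0,\Sigma)$. Use half of the mean-zero vectors to compute a positive definite estimator $\hat\Omega$, and label the others $x_1,\dots,x_N$. Let $n,p\to\infty$.

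**(C2)** The eigenvalues of $\Sigma$ lie in $[C_1^{-1},C_1]$.

**(C3)** $\|\hat\Omega-\Omega\|\to0$ in probability.

Compute $\hat D$, $\hat R$ and $\hat\lambda_j=p^{-1}\sum_{i,l}\hat r_{il}^{2j}$ from $\hat\Omega$. Let $\hat g$ be given by (2.3) with $\hat\lambda$ in place of $\lambda$. Set $T_l=T_{\hat g}(\hat D^{-1/2}\hat\Omega x_l)$, and reject when
$$1+\#\{1\le l\le N:\ T_l\ge T_0\}\le\alpha(N+1). \tag{3.3}$$

**Theorem 3.2.** *Under (C1), the test (3.3) has size at most $\alpha$ for all $n$, $p$ and $\Sigma$. Let $t>t_0\ge\kappa_*$. There are $\epsilon$ and $V$, depending only on $t$, $t_0$ and $C_1$, for which the test is $t$-adaptive under (C1)–(C3). The oracle in this comparison knows $\Sigma$.*

### 3.2 Two-sample problem

**(C1′)** We observe independent samples of sizes $n_1$ and $n_2$ from $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$.

To test $\mu_1=\mu_2$, put $n_*=n_1n_2/(n_1+n_2)$ and
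$$x_0=\sqrt{n_*}\,(\bar X_1-\bar X_2),\qquad\theta=\sqrt{n_*}\,D^{1/2}(\mu_1-\mu_2).$$
Split the $n_1+n_2-2$ orthonormal within-sample contrasts as above, and let $n_1+n_2\to\infty$.

**Theorem 3.3.** *With these definitions, Theorem 3.2 holds with (C1′) in place of (C1).*

Unlike the null theory of [5], these results are restricted to Gaussian errors. The power statements are asymptotic, and we report no simulations.

## 4 Evaluation of the Constant

In this section $\lambda=\mathbf 1$.

### 4.1 Upper bound

Let $B(x)=\sum_{j\ge1}b_jx^j/j!$, and define $g$ by $Eg(Z+\sqrt tv)=\sqrt2B(v^2/2)$. Comparing coefficients, (2.2) becomes
$$\|g\|_2^2=2\sum_{j\ge1}\binom{2j}{j}\frac{b_j^2}{(2t)^{2j}}\le1,\qquad B(x)\ge\sinh x\quad(x\ge0).$$
Take $B(x)=\frac12(e^x-1+x-x^2/4+x^4/240)$. The second condition says that $G(x)-1/4+x^2/240\ge0$, where
$$G(x)=\frac{e^{-x}-1+x}{x^2}=\int_0^1(1-u)e^{-ux}\,du.$$
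The function $G$ is convex, and its tangent at $4$ gives $G(x)\ge0.32-0.033x$ for $x\ge0$. The quadratic $0.07-0.033x+x^2/240$ has negative discriminant, so the condition holds. With $r=t^{-2}$,
$$\|g\|_2^2=\tfrac12\{(1-r)^{-1/2}-1\}+\tfrac34r-\tfrac9{64}r^2+\tfrac{147}{5120}r^4 .$$
At $t=1.153$ this equals $0.9982\ldots$, so $\kappa_*\le1.153$.

For the function $g$ of Corollary 2.4 and $x=v^2/2$,
$$Eg(Z+\sqrt sv)=e^x-1+x\ge2\sinh x=\sqrt2\|k_v\|_2,\qquad\|g\|_2^2=\frac{s}{\sqrt{s^2-1}}-1+\frac3{2s^2}=1.997\ldots \tag{4.1}$$

### 4.2 Lower bound

Let $n_x=k_{\sqrt{2x}}/\|k_{\sqrt{2x}}\|_2$, with $n_0=e_1$ by continuity. A $t$-feasible $g$ satisfies
$$\langle g,n_x\rangle\ge\frac{\sinh(x/t)}{\sinh x},\qquad\text{and}\qquad\langle n_x,n_{x'}\rangle=\frac{\sinh^2\sqrt{xx'}}{\sinh x\,\sinh x'},$$
with limits taken at zero. For $t=1.15$ and $x=0,4,11$, the lower bounds exceed $0.8695$, $0.5931$ and $0.2381$. Also
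$$\langle n_0,n_4\rangle<0.1466,\qquad\langle n_0,n_{11}\rangle<0.0004,\qquad\langle n_4,n_{11}\rangle<0.1768 .$$
For $f=0.80\,n_0+0.45\,n_4+0.16\,n_{11}$, these give $\langle g,f\rangle>1.0005$ and $\|f\|_2^2<0.9993$. This contradicts $\|g\|_2\le1$. Hence no function is $1.15$-feasible, and $\kappa_*>1.15$ by Lemma 5.7.

## 5 Appendix

We use four published results. Below, $\Pi$ is a uniform permutation of $\{1,\dots,p\}$.

**(F1)** Negative association [18]. If the $F_i$ are nonnegative and nondecreasing, then $E\prod_iF_i(x_{\Pi(i)})\le\prod_iEF_i(x_{\Pi(i)})$.

**(F2)** Hoeffding's variance formula [13] gives $\operatorname{Var}\sum_ic(i,\Pi(i))\le(p-1)^{-1}\sum_{i,a}c(i,a)^2$.

**(F3)** Anderson's theorem [1]. If $K$ is convex and symmetric and $\zeta$ is centred Gaussian, then $P(\zeta+rw\in K)$ is nonincreasing in $r\ge0$.

**(F4)** The Nualart–Peccati and Peccati–Tudor theorems [21, Chapters 5 and 6]. Consider finitely many multiple Wiener integrals of distinct fixed orders, with convergent variances. If all nontrivial self-contractions of their kernels tend to zero, they converge jointly to independent normal variables.

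Unless stated otherwise, (A) holds, $p$ is large, and constants do not depend on $p$. We write $\lambda_p=(\lambda_{j,p})_j$. For $f\in\mathcal H$ put
$$m_f(v)=Ef(Z+v)=\sum_jf_j\frac{v^{2j}}{\sqrt{(2j)!}},\qquad\text{so that}\qquad p^{-1}\sum_{i,l}m_f(r_{il}v)=\langle f,k_v\rangle_{\lambda_p}. \tag{5.1}$$
Call $f\in\mathcal H$ *regular* if $f\in C^2$ and $|f''(x)|\le Ce^{bx^2}$ for some $b<1/4$.

### 5.1 Sum-type statistics

**Lemma 5.1.** *Let $\zeta\sim N(0,S)$ with $\|S-R\|\to0$. Let $f$ be regular and $\|w\|^2=O(\sqrt p)$.*

*(a) $\operatorname{Var}\sum_iF_i(\zeta_i)\le C\sum_i\operatorname{Var}F_i(\zeta_i)$ for all square-integrable $F_i(\zeta_i)$.*

*(b) $T_f(\zeta)-ET_f(\zeta)\Rightarrow N(0,\|f\|_\lambda^2)$. If $S=R$, this holds for every $f\in\mathcal H$.*

*(c) If $\|w\|_\infty=O(1)$, then $T_f(\zeta+w)=T_f(\zeta)+p^{-1/2}\sum_im_f(w_i)+o_P(1)$.*

*(d) If $f$ is convex and each $w_i'$ lies between $0$ and $w_i$, then $T_f(\zeta+w)\ge T_f(\zeta+w')-o_P(1)$.*

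*Proof.* Write $\zeta_i=\sigma_iZ_i$, where $(Z_i)$ has correlation matrix $\tilde R$. Then $\max_i|\sigma_i-1|\to0$ and $\|\tilde R-R\|\to0$. By Schur's inequality, the Hadamard powers satisfy $\|\tilde R^{\circ d}\|\le\|\tilde R\|$ for $d\ge1$. Expanding each $F_i(\sigma_i\,\cdot)$ in Hermite polynomials gives (a).

For (b), the inequality $|a^{2j}-b^{2j}|\le j|a^2-b^2|$ on $[-1,1]$ and Cauchy–Schwarz give
$$|\lambda_{j,p}(\tilde R)-\lambda_{j,p}(R)|\le Cj\|\tilde R-R\|. \tag{5.2}$$
Thus $p^{-1/2}\sum_ie_j(Z_i)$ is a multiple integral of order $2j$ with variance tending to $\lambda_j$. For $0<r<2j$, the squared norm of its $r$th contraction is a constant times
$$p^{-2}\operatorname{tr}\{(\tilde R^{\circ r}\tilde R^{\circ(2j-r)})^2\}=O(1/p).$$
So (F4) gives the limit for $p^{-1/2}\sum_if(Z_i)$ when $f$ is a polynomial, and (a) extends it to $\mathcal H$. For regular $f$, $\max_i\operatorname{Var}\{f(\sigma_iZ)-f(Z)\}\to0$. Another use of (a) completes (b).

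For (c), part (a) bounds the variance of $T_f(\zeta+w)-T_f(\zeta)$ by $C\|w\|^2/p\to0$. Since $f'$ is odd, uniformly in $i$,
$$E\{f(\zeta_i+w_i)-f(\zeta_i)\}=w_i^2\int_0^1(1-u)Ef''(\sigma_iZ+uw_i)\,du=m_f(w_i)+o(w_i^2).$$

For (d), convexity gives $f(\zeta_i+w_i)-f(\zeta_i+w_i')\ge f'(\zeta_i)(w_i-w_i')$. After summing and dividing by $\sqrt p$, the right side has mean zero and variance $O(\|w\|^2/p)$. ∎

By conditioning, (c) and (d) also hold for random $w,w'$ independent of $\zeta$, with $O_P$ in place of $O$.

### 5.2 Random positions and signs

Let $w=R\vartheta$ and define
$$\nu_i=\sum_lr_{il}^2\vartheta_l^2,\qquad\xi_i=w_i^2-\nu_i,\qquad\eta_i=\sum_{l\ne l'}r_{il}^2r_{il'}^2\vartheta_l^2\vartheta_{l'}^2 .$$
For $l\ne l'$ we have $E\vartheta_l^2\vartheta_{l'}^2\le\|\theta\|^4/\{p(p-1)\}$. Hence, for symmetric $H$ with zero diagonal,
$$E(\vartheta^\top H\vartheta)^2\le\frac{2\|H\|_F^2\|\theta\|^4}{p(p-1)}.$$
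Apply this to the off-diagonal parts of $(r_{il}r_{il'})_{l,l'}$, of $R^2$ and of $R$. We obtain
$$E\Big[\sum_i\xi_i^2+\sum_i\eta_i+\Big(\sum_i\xi_i\Big)^2+\{\vartheta^\top(R-I)\vartheta\}^2\Big]\le\frac{C\|\theta\|^4}p . \tag{5.3}$$

**Lemma 5.2.** *Suppose $\|\theta\|_\infty=O(1)$ and $\|\theta\|^2=O(\sqrt p)$. Let $m(x)=F(x^2)$, where $F\in C^2[0,\infty)$ and $F(0)=0$. The function $F$ may depend on $p$, provided that $F'$ and $F''$ are locally bounded uniformly in $p$. Then $\|w\|_\infty=O_P(1)$ and*
$$\sum_im(w_i)=\sum_ap^{-1}\sum_{i,l}m(r_{il}\theta_a)+O_P(p^{1/4}).$$

*Proof.* We have $\max_i\nu_i=O(1)$ and $\sum_i\nu_i=O(\sqrt p)$. Every term in (5.3) is $O_P(1)$, so $\|w\|_\infty=O_P(1)$. By Taylor's formula and Cauchy–Schwarz,
$$\sum_i\{F(\nu_i+\xi_i)-F(\nu_i)\}=F'(0)\sum_i\xi_i+O_P(1)\sum_i|\xi_i|(\nu_i+|\xi_i|)=O_P(p^{1/4}).$$
On bounded sets, $|F(a+b)-F(a)-F(b)|\le Cab$. It follows that $|F(\nu_i)-\sum_lF(r_{il}^2\vartheta_l^2)|\le C\eta_i$, and these errors sum to $O_P(1)$.

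Finally, $\sum_l\sum_iF(r_{il}^2\vartheta_l^2)$ has the stated main term as its mean. Since $|\sum_iF(r_{il}^2\theta_a^2)|\le C\theta_a^2$, (F2) shows that its variance is $O(\sqrt p)$. ∎

### 5.3 The power of the oracle

We begin with bounded effects. The last step of the next proof is the second moment argument behind small subgraph conditioning [17].

**Lemma 5.3.** *Suppose $\|\theta\|_\infty\le M$, and that the measures $p^{-1/2}\sum_a\theta_a^2\delta_{|\theta_a|}$ converge weakly to a finite measure $\pi$. Put*
$$q=\int v^{-2}k_v\,d\pi(v),\qquad d=\|q\|_\lambda,$$
*where the integrand is $(x^2-1)/2$ at $v=0$. Under $P_0$, the ratios $\Lambda=d\bar P_\theta/dP_0$ are uniformly integrable and $\Lambda=\exp(T_q-d^2/2)+o_P(1)$. In particular, $\beta^*(\theta)\to\Phi(d-z_\alpha)$.*

*Proof.* The function $q$ is regular, and $q_p=p^{-1/2}\sum_ak_{\theta_a}\to q$ in $\mathcal H$. Lemma 5.2 and (5.1) give
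$$p^{-1/2}\sum_im_q(w_i)\to d^2\qquad\text{and}\qquad p^{-1/2}\sum_im_{q_p}(w_i)\to d^2$$
in probability. By Lemma 5.1, $T_q\Rightarrow N(0,d^2)$ under $P_0$ and $T_q\Rightarrow N(d^2,d^2)$ under $\bar P_\theta$.

Let $L_\vartheta=\exp(\vartheta^\top y-\vartheta^\top R\vartheta/2)$, so that $\Lambda=\mathbb E_\vartheta L_\vartheta$. For an independent copy $\vartheta'$, averaging over signs and using (F1) gives
$$E_0\Lambda L_\vartheta=\mathbb E_{\vartheta'}e^{w^\top\vartheta'}\le\prod_i\Big\{p^{-1}\sum_a\cosh(w_i\theta_a)\Big\}\le\exp\Big\{p^{-1/2}\sum_im_{q_p}(w_i)\Big\}.$$
Choose a set $\mathcal G$ of values of $\vartheta$, with probability tending to one, on which the last exponent is at most $d^2+o(1)$. Put $\Lambda'=\mathbb E_\vartheta1_{\mathcal G}L_\vartheta$. Then
$$E_0|\Lambda-\Lambda'|\to0,\qquad E_0\Lambda'^2\le E_0\Lambda\Lambda'\le e^{d^2}+o(1).$$
This proves uniform integrability.

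Let $(\Lambda_\infty,Y)$ be a subsequential limit of $(\Lambda',T_q)$ under $P_0$. The two limit laws of $T_q$ imply $E(\Lambda_\infty\mid Y)=e^{Y-d^2/2}$. This conditional expectation has second moment $e^{d^2}\ge E\Lambda_\infty^2$. Hence $\Lambda_\infty=e^{Y-d^2/2}$. The formula for $\beta^*$ follows from the Neyman–Pearson lemma. ∎

Large effects are measured on the scale of the detection boundary of [6, 14]. Let $\tau=\sqrt{2\log p}$ and
$$\Gamma(u)=\begin{cases}(\log p-u^2)/2,&0\le u\le\tau/2,\\ (\tau-u)_+^2/2,&u>\tau/2,\end{cases}\qquad\Psi(u)=\min(u^2,1)\,e^{-\Gamma(u)}.$$
For $M\ge1$, let $\theta^M$ be $\theta$ with its entries of modulus above $M$ set to zero, and put
$$W(M)=\sum_{|\theta_a|>M}\Psi(|\theta_a|).$$
Write $1_\tau$ for the indicator of $[-\tau,\tau]$. We need the following bounds:
$$\|k_u1_\tau\|_2\le C\sqrt p\,\Psi(u),\qquad\text{and}\qquad\|k_u1_\tau\|_\infty\le p\Psi(u)\ \text{ if }u\ge1; \tag{5.4}$$
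$$P(|Z+u|>\tau)\le C\Psi(u)+C/(p\tau); \tag{5.5}$$
$$\Psi(ru)\le Cr^2\Psi(u)\quad\text{and}\quad u^2\le C\sqrt p\,\Psi(u)\qquad(0\le r\le1,\ u\le\tau); \tag{5.6}$$
$$\Psi(u)\le C\Psi(b)+Cu^2/\sqrt p\qquad(u^2\le b^2+2). \tag{5.7}$$

For (5.4), use $\|k_u\|_2\le Cu^2$ when $u\le1$. When $u\ge1$, use $1+k_u(x)\le e^{u|x|-u^2/2}$ together with
$$e^{u^2}\Phi(\tau-2u)\le pe^{-2\Gamma(u)},\qquad\Gamma(u)\le(\tau-u)_+^2/2.$$
The last inequality gives (5.5) for $u\ge1$. For $u\le1/\tau$ the probability is $O(1/(p\tau))$, and for $1/\tau\le u\le1$ it is at most $e^\tau/p\le\Psi(u)$.

Next, $-\Gamma'(u)=\min\{u,(\tau-u)_+\}$. So $\Psi(u)/u^2$ is of order $p^{-1/2}$ on $(0,2]$, increases on $[2,\tau-1]$, and varies by a bounded factor on $[\tau-1,\tau]$. This proves (5.6), and (5.7) for $u\le2$. For $u>2$ we have $b>1$ and $\Gamma(b)-\Gamma(u)\le1$, which completes (5.7).

**Lemma 5.4.** *If $\|\theta\|^2\le L\sqrt p$ and $M\ge1$, then*
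$$d_{TV}(\bar P_\theta,\bar P_{\theta^M})\le C_L\sqrt{W(M)}+C/\tau,$$
*with constants that do not depend on $M$.*

*Proof.* We may assume that $W=W(M)$ is positive and below a small constant. All entries exceeding $M$ are then below $\tau$.

*Step 1: the case $\theta^M=0$.* By (5.6), $\|\theta\|^2\le CW\sqrt p$. Let $\mathcal G$ be the event that
$$\max_i|\xi_i|\le1,\qquad\max_i\eta_i\le1,\qquad|\vartheta^\top(R-I)\vartheta|\le2\sqrt W.$$
By (5.3), $P(\mathcal G^c)\le CW$.

Put $b_i=\max_l|r_{il}\vartheta_l|$. Since $\nu_i^2\le\eta_i+b_i^2\nu_i$, on $\mathcal G$ we have $\nu_i\le b_i^2+1$ and $w_i^2\le b_i^2+2$. Then (5.6) and (5.7) give
$$\sum_i\Psi(|w_i|)\le C\sum_{i,l}r_{il}^2\Psi(|\vartheta_l|)+C\|w\|^2/\sqrt p\le CW. \tag{5.8}$$
Let $\bar k=p^{-1}\sum_ak_{\theta_a}$. Each $1+k_v(x)$ increases with $|x|$, so (F1) yields
$$\mathbb E_\vartheta1_{\mathcal G}L_\vartheta\le e^{\sqrt W}\,\mathbb E_\Pi\prod_a\{1+k_{\theta_a}(y_{\Pi(a)})\}\le\exp\Big\{\sqrt W+\sum_i\bar k(y_i)\Big\}. \tag{5.9}$$

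Put $f=\bar k1_\tau$. We have $Ef(Z)\le0$ by (F3). By (5.4), $\|f\|_2\le CW/\sqrt p$ and $\|f\|_\infty\le W$. For $F=f$ or $F=f^2$,
$$EF(Z+u)=EF(Z)+E\{F(Z)k_u(Z)\}\le EF(Z)+C\sqrt p\,\|F\|_2\Psi(|u|).$$
Fix $\vartheta\in\mathcal G$. By (5.8) and Lemma 5.1(a), the mean and variance of $\sum_if(y_i)$ under $P_\vartheta$ are both at most $CW^2$. Chebyshev's inequality and (5.5) now give
$$P_\vartheta\Big(\sum_i\bar k(y_i)>\sqrt W\Big)\le CW+C/\tau.$$
Together with (5.9), this shows that $\bar P_\theta(E)\le e^{2\sqrt W}P_0(E)+CW+C/\tau$ for every event $E$. The bound follows in this case.

*Step 2: the general case.* Let $J=\{a:|\theta_a|>M\}$, so that $|J|\le W\sqrt p$. Give the entries independent signs. Form $\vartheta'$ by placing the entries of $\theta^M$ according to $\Pi$. Form $\vartheta''$ by placing the entries indexed by $J$ according to an independent uniform injection $\iota$. Let $\tilde P=\mathbb EP_{\vartheta'+\vartheta''}$. Convolution does not increase total variation, so
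$$d_{TV}(\tilde P,\bar P_{\theta^M})\le d_{TV}(\bar P_{\theta-\theta^M},P_0),$$
and Step 1 bounds the right side.

Now take the entries $a\notin J$ with $\Pi(a)\in\iota(J)$. Move them by a uniform bijection to the vacant positions $\Pi(J)\setminus\iota(J)$. The resulting placement is a uniform permutation, because its law is invariant under relabelling positions. It therefore gives a copy of $\vartheta$. Each $a\notin J$ is moved with probability $|J|/p$, so
$$E\|\vartheta-\vartheta'-\vartheta''\|^2\le2|J|\|\theta\|^2/p\le2LW.$$
Since $d_{TV}(P_\theta,P_{\theta'})\le\sqrt{C_0}\,\|\theta-\theta'\|$, we get $d_{TV}(\bar P_\theta,\tilde P)\le C_L\sqrt W$. ∎

### 5.4 The power of the proposed tests

Fix $1<s<t$. In this subsection,
$$y=\zeta+w,\qquad w=\sqrt t\,B\vartheta,\qquad\zeta\sim N(0,S),\qquad\|B-R\|+\|S-R\|\to0,$$
with $\zeta$ independent of $\vartheta$. The function $g$ is a nonnegative linear combination of $h_s$, $x^2-1$ and finitely many $k_v$, with positive weight on $h_s$. Such a $g$ is regular and convex, has positive Hermite coefficients, and satisfies $g(x)\ge ce^{x^2/(2+2s)}-C$.

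The weights in the statistic may depend on $p$, provided that they are nonnegative and converge to those of $g$. Lemma 5.1 applies to each of the finitely many terms, so we suppress this dependence.

**Lemma 5.5.** *Suppose $\|\theta\|^2=O(\sqrt p)$ and $\liminf W(M_p)>0$ for some $M_p\to\infty$. Then $T_g(y)-ET_g(\zeta)\to\infty$ in probability.*

*Proof.* Let $J=\{i:|\vartheta_i|>M_p\}$, so that $|J|=o(\sqrt p)$. We have
$$E\sum_{i\in J}\{(B\vartheta)_i-B_{ii}\vartheta_i\}^2\le|J|\,\|B\|^2\|\theta\|^2/(p-1)\to0.$$
With probability tending to one, therefore, $|w_i|=(\sqrt t+o(1))|\vartheta_i|$ uniformly on $J$. Condition on such a $\vartheta$. Apply Lemma 5.1(d) with $w'=w1_J$, and use Lemma 5.1(b) and $|J|=o(\sqrt p)$. It remains to prove that
$$\sum_{i\in J}Y_i\to\infty\ \text{ in probability},\qquad Y_i=p^{-1/2}\exp\{y_i^2/(2+2s)\}.$$

Fix $t'\in(s,t)$ and put $\epsilon=1-\sqrt{s/t'}$. If some $|\vartheta_i|\ge(1-\epsilon)\tau$ with $i\in J$, then $Y_i\ge p^{s/(1+s)-1/2}$ with probability tending to one, and we are done.

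Otherwise, for $i\in J$ put $u=|\vartheta_i|$ and $b=\min(u,\tau-u)$. Then $\epsilon u\le b\le u$. For large $p$,
$$P\big(|y_i|\ge\sqrt{t'}u+b/\sqrt s\big)\ge1-\Phi(b/\sqrt s)\ge cu^{-1}e^{-b^2/(2s)}.$$
Substitution on the two ranges $u\le\tau/2$ and $u>\tau/2$ gives $\Gamma(u)\ge b^2/2$ and
$$\frac{(\sqrt su+b/\sqrt s)^2}{2+2s}-\frac{b^2}{2s}-\frac{\log p}2+\Gamma(u)=\frac{s-1}{4(1+s)}(2u-\tau)_+^2\ge0 .$$
Consequently,
$$\frac{E\min(Y_i,1)}{\Psi(u)}\ge\frac cu\min\Big\{e^{(1-1/s)b^2/2},\ e^{(t'-s)u^2/(2+2s)}\Big\},$$
which tends to infinity uniformly on $J$. So the mean of $\sum_J\min(Y_i,1)$ tends to infinity. By Lemma 5.1(a), its variance is at most a constant times its mean. ∎

Put $\delta(\rho)=\sup_{d\ge0}\{\Phi(d-z_\alpha)-\Phi(\rho d-z_\alpha)\}$. Then $\delta(1)=0$, and $\delta(\rho)\to0$ as $\rho\uparrow1$.

**Proposition 5.6.** *Suppose that, for some $\rho\in(0,1]$,*
$$\langle g,k_{\sqrt tv}\rangle_\lambda\ge\rho\|g\|_\lambda\|k_v\|_\lambda\qquad\text{for all }v>0. \tag{5.10}$$
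*If $c_p=ET_g(\zeta)+\|g\|_\lambda z_\alpha+o(1)$, then*
$$\liminf_{p\to\infty}\ \inf_\theta\{P(T_g(y)>c_p)-\beta^*(\theta)\}\ge-\delta(\rho).$$

*Proof.* Normalize so that $\|g\|_\lambda=1$. It suffices to treat an arbitrary sequence $\theta=\theta_p$, passing to subsequences freely.

First suppose $\|\theta\|^2\le L\sqrt p$. We may assume that, for every integer $K\ge1$, $W(K)\to\omega_K\in[0,\infty]$ and $\theta^K$ satisfies Lemma 5.3 with a limit $d_K$. If $\inf_K\omega_K>0$, Lemma 5.5 applies with slowly growing $M_p$, and the power tends to one. So assume $\omega_K\downarrow0$. Lemmas 5.3 and 5.4 give
$$\limsup\beta^*(\theta)\le\Phi(d_K-z_\alpha)+C_L\sqrt{\omega_K}. \tag{5.11}$$

Fix $K$. Choose a smooth, odd, bounded function $\chi$ with $0\le\chi'\le1$ and $\chi(x)=x$ for $|x|\le\sqrt tK$. Put $m=m_g\circ\chi\ge0$ and $\Delta(w)=p^{-1/2}\sum_im(w_i)$. Parts (d) and (c) of Lemma 5.1 give
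$$T_g(y)\ge T_g(\zeta)+\Delta(w)-o_P(1).$$

Take an integer $M\ge K$ with $\omega_M<1$, and let $\tilde w=\sqrt tR\vartheta^M$. Apply Lemma 5.2 and drop the nonnegative terms with $|\theta_a|>K$. By (5.1), (5.10) and the triangle inequality,
$$\Delta(\tilde w)\ge p^{-1/2}\sum_{|\theta_a|\le K}\langle g,k_{\sqrt t\theta_a}\rangle_\lambda-o_P(1)\ge\rho d_K-o_P(1).$$
Here replacing $\lambda_p$ by $\lambda$ costs $o(\theta_a^2)$ in each term, uniformly in $a$.

Since the Hermite coefficients of $g$ are positive, $\sqrt m$ is Lipschitz, with a constant that does not depend on $M$. By (5.6), $\|w-\tilde w\|^2\le\{C\omega_M+o(1)\}\sqrt p$. Hence
$$\big|\sqrt{\Delta(w)}-\sqrt{\Delta(\tilde w)}\big|\le C_K\sqrt{\omega_M}+o(1).$$
Letting $M\to\infty$ gives $\Delta(w)\ge\rho d_K-o_P(1)$. By Lemma 5.1(b),
$$\liminf P(T_g(y)>c_p)\ge\Phi(\rho d_K-z_\alpha). \tag{5.12}$$
Subtract (5.11) and let $K\to\infty$. This settles the case $\|\theta\|^2=O(\sqrt p)$.

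Now suppose $\|\theta\|^2/\sqrt p\to\infty$. The acceptance region is convex and symmetric. By (F3), rescaling $\theta$ to have squared norm $L\sqrt p$ can only lower the power. For the rescaled sequence, either the power tends to one, or (5.12) holds with $\omega_K\downarrow0$. In the second case, the first Hermite coefficient and (5.6) give $d_K\ge(L-C\omega_K)/\sqrt2$ for large $K$. The limiting power is thus at least $\Phi(\rho L/\sqrt2-z_\alpha)$ for every $L$, so it equals one. ∎

### 5.5 Proofs of Theorems 2.2 and 2.3 and Corollary 2.4

**Lemma 5.7.** *The set of $t$ admitting a $t$-feasible function is $[\kappa(\lambda),\infty)$, and $1<\kappa(\lambda)\le\kappa_*$. At $t=\kappa(\lambda)$ the feasible function is unique and has norm one.*

*Proof.* The set is closed, by weak compactness of the unit ball. It is closed upwards, because $\|k_v\|_\lambda$ increases with $v$. It does not contain $1$, since a $1$-feasible function would be proportional to every $k_v$. For $\lambda=\mathbf 1$ it is nonempty by Section 4.1.

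Let $g$ be $t$-feasible for $\mathbf 1$. Replacing $g_j$ by $|g_j|$, we may assume $g_j\ge0$. The number $\sqrt{p\lambda_{j,p}}$ is the Frobenius norm of $(|r_{il}|^j)_{i,l}$. The triangle inequality for that norm gives
$$\sum_jg_j\sqrt{\lambda_{j,p}}\frac{(tv^2)^j}{\sqrt{(2j)!}}\ge\Big\{\frac1p\sum_{i,l}m_g\big(v\sqrt{t|r_{il}|}\big)^2\Big\}^{1/2}\ge\Big\{\frac1p\sum_{i,l}\big(\cosh(r_{il}v^2)-1\big)\Big\}^{1/2}=\|k_v\|_{\lambda_p}.$$
Letting $p\to\infty$ shows that $\sum_jg_j\lambda_j^{-1/2}e_j$ is $t$-feasible for $\lambda$. Hence $\kappa(\lambda)\le\kappa_*$.

Suppose that $g$ is feasible at $t=\kappa(\lambda)$ and $\|g\|_\lambda<1$. Fix $1<s<t_1<t$, and choose $\epsilon>0$ so that $\tilde g=(1+\epsilon)g+\epsilon h_s$ has norm at most one. There is $v_0$ such that, for all $t'\ge t_1$ and $v\ge v_0$,
$$\epsilon\langle h_s,k_{\sqrt{t'}v}\rangle_\lambda\ge\epsilon\{e^{t'v^2/(2s)}-1\}\ge\sqrt{2C_0}\sinh(v^2/2)\ge\|k_v\|_\lambda. \tag{5.13}$$
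For $t'<t$ close enough to $t$, we also have $(1+\epsilon)\|k_{v\sqrt{t'/t}}\|_\lambda\ge\|k_v\|_\lambda$ on $(0,v_0]$. Thus $\tilde g$ is $t'$-feasible, a contradiction. Uniqueness follows because the feasible set is convex and lies on the unit sphere. ∎

Lemma 5.7 and Section 4 prove Theorem 2.3. Corollary 2.4 follows from (4.1) and Proposition 5.6, with $B=S=R$ and $\rho=1$.

**Lemma 5.8.** *Given $t_0>1$, $\rho\in(0,1)$ and $C_0$, there are $\epsilon$ and $V$ with the following property. Whenever $\kappa(\lambda)\le t_0$, the function (2.3) satisfies (5.10) with $t=t_0$ and this $\rho$. It also satisfies (5.10) with $t=t_0/\rho$ and $1$ in place of $\rho$.*

*Proof.* Write $g_V=\sum_va_vk_{\sqrt{t_0}v}$. The optimality conditions in (2.3) give
$$\langle g_V,k_{\sqrt{t_0}v}\rangle_\lambda\ge\|k_v\|_\lambda\quad(v\in V),\qquad\|g_V\|_\lambda^2=\sum_va_v\|k_v\|_\lambda.$$
If $f$ is $t_0$-feasible, the last sum is at most $\langle f,g_V\rangle_\lambda$. So $\|g_V\|_\lambda\le1$.

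Let $s=\sqrt{t_0}$, and choose $\epsilon>0$ with $1-\epsilon\ge\rho(1+\epsilon\sqrt{C_0}\|h_s\|_2)$. Then $\rho\|g\|_\lambda\le1-\epsilon$. Inequality (5.13) handles $v\ge v_0$, where $v_0$ depends only on $t_0$, $\epsilon$ and $C_0$.

On $(0,v_0]$ consider the ratio $\langle g_V,k_{\sqrt{t_0}v}\rangle_\lambda/\|k_v\|_\lambda$. Divide its numerator and denominator by $v^2$. The power series show that both are bounded and Lipschitz, uniformly in $\lambda$ and $V$, and that the denominator is at least $1/\sqrt2$. The ratio is at least one on $V$. It is therefore at least $1-\epsilon$ throughout $(0,v_0]$ when $V$ is a fine enough grid. This proves the first claim.

Since $g_j\ge0$, we have $\langle g,k_{\sqrt tv}\rangle_\lambda\ge(t/t_0)\langle g,k_{\sqrt{t_0}v}\rangle_\lambda$ for $t\ge t_0$. This proves the second. ∎

*Proof of Theorem 2.2.* Take $t_0=\kappa(\lambda)$ and $B=S=R$. Lemma 5.8 with $\rho=t_0/t$ and Proposition 5.6 prove part 2.

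For the endpoint, take $\rho_m\uparrow1$ and calibrate the corresponding statistics at their exact null quantiles. By Proposition 5.6, there are increasing $p_m$ such that, for $p\ge p_m$ and all $\theta$, the $m$th test has power at least $\beta^*(\theta)-\delta(\rho_m)-1/m$ at $\sqrt{t_0}\theta$. Using it for $p_m\le p<p_{m+1}$ gives a $\kappa(\lambda)$-adaptive sequence.

Conversely, let $\phi_p$ be $t$-adaptive. Taking $\theta=0$ shows that $E_0\phi_p\to\alpha$. The functionals $f\mapsto E_0\phi_pT_f$ are uniformly bounded on $\mathcal H$. So every subsequence has a further subsequence along which, for some $g\in\mathcal H$,
$$E_0\phi_pT_f\to\Phi'(z_\alpha)\langle g,f\rangle_\lambda\qquad\text{for all }f\in\mathcal H.$$
For $\|f\|_\lambda=1$, Lemma 5.1(b) gives
$$0\le E_0(1\{T_f>z_\alpha\}-\phi_p)(T_f-z_\alpha)\to\Phi'(z_\alpha)\{1-\langle g,f\rangle_\lambda\}. \tag{5.14}$$
Hence $\|g\|_\lambda\le1$.

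Fix $v>0$, and let $(\phi,Y)$ be a further subsequential null limit of $(\phi_p,T_{k_{\sqrt tv}})$. Let $\theta$ have $\lfloor\epsilon\sqrt p\rfloor$ entries equal to $v$ and all others zero. Apply Lemma 5.3 to $\theta$ and to $\sqrt t\theta$. Adaptivity gives
$$E\,\phi\exp\{\epsilon Y-\tfrac12\epsilon^2\operatorname{Var}Y\}\ge\Phi(\epsilon\|k_v\|_\lambda-z_\alpha)\qquad\text{for every }\epsilon>0.$$
Both sides equal $\alpha$ at $\epsilon=0$. Comparing derivatives there yields $E\phi Y\ge\Phi'(z_\alpha)\|k_v\|_\lambda$, that is, $\langle g,k_{\sqrt tv}\rangle_\lambda\ge\|k_v\|_\lambda$. So $g$ is $t$-feasible, which completes part 1.

If $t=\kappa(\lambda)$, then $g=g_\lambda$, and the limit in (5.14) is zero for $f=g_\lambda$. The integrand equals $|1\{T_f>z_\alpha\}-\phi_p|\,|T_f-z_\alpha|$, and $T_f$ has a continuous limit law. Part 3 follows. ∎

### 5.6 Proof of Theorem 3.1

Write $y=\zeta+w$, with $w=\sqrt{t_p}\,\vartheta$ and $\zeta\sim N(0,I)$. Then
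$$Q(y)-Q(\zeta)=\frac{w^\top Aw+O_P(\|w\|)}{\sqrt{2\operatorname{tr}A^2}}. \tag{5.15}$$
Note that $2(3/2-\sqrt2)=(\sqrt2-1)^2$.

*Part 1.* We argue along subsequences. If $\|w\|^2/\sqrt p\to\infty$, then $Q\to\infty$ in probability and the test rejects. So assume $\|\theta\|^2=O(\sqrt p/t_p)$. Choose $\epsilon>0$ with $2\gamma(1-\epsilon)>(\sqrt2-1)^2$, and put $u^2=2(1-\epsilon)\log\log p$.

If some $\theta_a^2\ge40\log\log p$, then $\|w\|_\infty^2>3\log p$, and $U\to\infty$ in probability.

If at least $\sqrt p(\log p)^{-21}$ entries exceed $u$ in modulus, consider the noise on these coordinates in the direction of the signal. Its maximum is at least $(1-o_P(1))\sqrt{\log p}$. Since $\sqrt{2\gamma(1-\epsilon)}+1>\sqrt2$, again $U\to\infty$.

In the remaining case,
$$W(1)\le(\log p)^{1-\epsilon}\|\theta\|^2/\sqrt p+1/\log p\to0 .$$
Lemmas 5.3 and 5.4 then give $\beta^*(\theta)\to\alpha$. Both $Q$ and $U$ are even convex functions of $y$. The functions $-\log(1-\Phi)$ and $-\log(1-F_0)$ are increasing and convex, since both densities are log-concave. The acceptance region is therefore convex and symmetric. By (F3), the power is at least $\alpha-o(1)$.

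*Part 2.* Choose $\epsilon>0$ with $c^2:=2\gamma(1+\epsilon)^2<(\sqrt2-1)^2$, where $c>0$. Let $\theta$ have $\lfloor\sqrt p(\log p)^{-1-\epsilon}\rfloor$ entries equal to $v=(1+\epsilon)\sqrt{2\log\log p}$ and all others zero.

For the vector $\theta/\sqrt{1+\epsilon}$, the nonzero entries diverge and their $\Psi$-values sum to $1+o(1)$. Apply Lemma 5.5 to this vector, with $t=1+\epsilon$ and $g=h_{\sqrt t}$. It shows that $\beta^*(\theta)\to1$.

On the other hand, $\|w\|^2=o(\sqrt p)$, so (5.15) is $o_P(1)$. With probability tending to one, $|\zeta_i|\le\sqrt{\log p}$ and $|y_i|\le(c+1)\sqrt{\log p}$ on all signal coordinates. Since $c+1<\sqrt2$, we have $U(y)=U(\zeta)$ with probability tending to one. Thus $(Q,U)$ has its null limit, and the power tends to $\alpha$. ∎

### 5.7 Proof of Theorems 3.2 and 3.3

Under the null, $T_0,\dots,T_N$ are exchangeable given $\hat\Omega$. This proves the size bound.

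For the power, choose $\epsilon$ and $V$ from Lemma 5.8, with $C_0=C_1^2$ and $\rho=t_0/t$. Passing to subsequences, we may assume (A). Theorem 2.3 gives $\kappa(\lambda)\le t_0$. Hence the function $g$ in (2.3) satisfies (5.10) at $t$ with $\rho=1$.

When the parameter is $\sqrt t\vartheta$, the conditional law of $\hat D^{-1/2}\hat\Omega x_0$ given $\vartheta$ and the contrasts is $N(\sqrt tB\vartheta,S)$, where
$$B=\hat D^{-1/2}\hat\Omega D^{-1/2},\qquad S=\hat D^{-1/2}\hat\Omega\Sigma\hat\Omega\hat D^{-1/2}.$$
By (C2) and (C3), the matrices $B$, $S$ and $\hat R$ all differ from $R$ by $o_P(1)$ in operator norm. By (5.2), $\hat\lambda_j\to\lambda_j$ in probability, and $\sup_j\hat\lambda_j\le C_0+o_P(1)$. The Gram matrix in (2.3) is positive definite, so the maximizer depends continuously on the coefficients of the program. The weights of $\hat g$ therefore converge in probability to those of $g$.

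The test rejects when $T_0$ exceeds the $\lfloor\alpha(N+1)\rfloor$th largest of $T_1,\dots,T_N$. Since $N\to\infty$, Lemma 5.1(b) shows that this order statistic equals
$$E(T_1\mid\hat\Omega)+\|g\|_\lambda z_\alpha+o_P(1).$$
The contrasts are independent of $x_0$, and their law does not depend on the means. Along a further subsequence, all the convergences above hold almost surely. Apply Proposition 5.6 conditionally on the contrasts, and then use Fatou's lemma. The argument is the same in both sampling models. ∎
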